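\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\CST}{\hat{\mathbf C}_{\rm ST}}
\newcommand{\hST}{\hat{\mathbf h}_{\rm ST}}
\newcommand{\Reps}{\mathcal R_\varepsilon}
\newcommand{\as}{\stackrel{\rm a.s.}{\longrightarrow}}
\newcommand{\one}{\mathbf 1_N}
\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
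\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bpsi}{\boldsymbol\psi}

\begin{document}
\title{A Short Proof of the Risk Formulas\\for Robust Minimum Variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimum variance portfolio built from the shrinkage Tyler estimator of mean-centered elliptical returns, when the numbers of assets and of observations grow proportionally. Yang, Couillet and McKay found a deterministic equivalent and a consistent estimator of its realized risk, both valid almost surely and uniformly in the shrinkage parameter. We give a short, self-contained proof of both results. A deterministic matrix inequality shows that an approximate solution of the estimating equation is close to the exact one. A sign symmetry removes the sample mean. One Gaussian integration by parts then gives all the required limits. No earlier limit theorem for resolvents or for robust estimators is used. The proof also replaces the assumed lower bound on the radial variables by a moment condition, which admits Student-T radial laws.
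\end{abstract}

\section{Introduction}
In Markowitz's theory \cite{markowitz}, the global minimum variance portfolio (GMVP) is determined by the covariance matrix of the returns. When this matrix is estimated from $n$ observations of $N$ assets with $n$ comparable to $N$, the estimation error has a first-order effect on the risk \cite{elkaroui}. Heavy tails add a second source of error. The shrinkage Tyler (ST) estimator of \cite{abramovich,pascal} responds to both problems by combining Tyler's M-estimator \cite{tyler} with linear shrinkage \cite{ledoit}.

Yang, Couillet and McKay \cite{YCM} showed how to tune this estimator for the GMVP. Their Theorem~1 gives a deterministic equivalent of the realized risk, and their Theorem~2 estimates that risk from the data up to a constant factor. Two features make these theorems difficult. The estimator is only defined implicitly, and it is computed after subtracting the sample mean, which couples the observations and prevents their random scales from cancelling.

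Several approaches to the first difficulty are known. One, due to Couillet, Pascal and Silverstein \cite{CPS}, compares the extreme leave-one-out weights with their expected limit. Couillet and McKay \cite{CM} used it to approximate the ST estimator of zero-mean data by a regularized sample covariance matrix. A second approach checks that constant weights nearly solve the $n$ equations for the weights and then proves that this system is stable \cite{ZCS,GLN}. Romanov, Kur and Nadler \cite{RKN} extended the resulting concentration bounds beyond elliptical laws. A third approach, for bounded weight functions, uses contraction in a semi-metric \cite{LC}. These works concern independent samples and do not compute the portfolio risk. To our knowledge, the only proof of the two risk theorems is the original one. It adapts \cite{CM} to centered data by a long moment calculation and then applies the resolvent limits of Rubio, Mestre and Palomar \cite{RMP}.

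This paper proves both theorems in three steps.
\begin{enumerate}
\item If a matrix solves the ST equation with shrinkage $\rho$ up to an error $\delta<\rho$, then its inverse approximates the inverse of the solution with relative error at most $\delta/\rho$ (Lemma~\ref{lem:stab}). This holds for arbitrary nonzero data vectors, so it suffices to test one explicit candidate.
\item Centering changes the candidate essentially by a matrix of rank two. Its effect is governed by scalars whose means are negligible by symmetry (Lemma~\ref{lem:center}).
\item For the uncentered candidate, one integration by parts identity gives the weights, the risk and the risk estimator (Proposition~\ref{prop:gauss}).
\end{enumerate}

The ingredients have precedents. The candidate is the centered version of the matrix found in \cite{CM}. Lemma~\ref{lem:stab} is a quantitative form of the classical scaling argument for uniqueness of fixed points of monotone maps (see \cite{maronna,yates}), and is a matrix counterpart of the extreme-weight comparison in \cite{CPS,CM}. Viewing centering as a low-rank perturbation is customary, e.g., \cite{elkaroui}. Integration by parts combined with a Poincar\'e inequality is a standard method for Gaussian matrices \cite{hachem}, and Benaych-Georges \cite{BG} used Stein's formula to shorten another proof in covariance shrinkage. The relation (\ref{eq:gcv}) between in-sample and realized risk is a form of generalized cross-validation \cite{GHW}, which Bellec \cite{bellec} treats by Stein-type formulas in regression. Our contribution is to combine these ideas into a complete short proof.

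\textit{Notations:} Matrices and vectors are in boldface, $\bI$ is an identity matrix, and $\one\in\mathbb R^N$ is the all-ones vector. Vectors carry the Euclidean norm and matrices the operator norm, both written $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$, and $\preccurlyeq$ is the positive semidefinite order.

\section{Data model and problem formulation}
As in \cite{YCM}, the returns are
\[
\bx_t=\boldsymbol\mu+\sqrt{\tau_t}\,\bC_N^{1/2}\by_t,\qquad t=1,\dots,n.
\]
Here $\boldsymbol\mu\in\mathbb R^N$ and the positive definite matrix $\bC_N$ are deterministic. The $\by_t$ are independent and uniform on the sphere of radius $\sqrt N$. The radial variables $\tau_1,\tau_2,\dots$ form an i.i.d.\ sequence of positive variables, independent of the $\by_t$.

A portfolio is a vector $\bh$ with $\bh^T\one=1$. Its realized risk is $\sigma^2(\bh)=\bh^T\bC_N\bh$, which is the variance of its return divided by $E[\tau_1]$. The GMVP is proportional to $\bC_N^{-1}\one$. The problem is to describe, and to estimate, the risk incurred when $\bC_N$ is replaced in this rule by the ST estimator.

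\section{Robust covariance estimator and its portfolio risk}
\subsection{The shrinkage Tyler estimator}
Let $\tilde{\bx}_t=\bx_t-\frac1n\sum_{i=1}^n\bx_i$ and $c_N=N/n$. For positive definite $\bM$ and $\rho\in(0,1]$, put
\begin{equation}\label{eq:F}
\Phi(\bM)=c_N\sum_{t=1}^n\frac{\tilde{\bx}_t\tilde{\bx}_t^T}{\tilde{\bx}_t^T\bM^{-1}\tilde{\bx}_t},
\qquad F(\bM)=(1-\rho)\Phi(\bM)+\rho\bI .
\end{equation}
The estimator $\CST=\CST(\rho)$ is the positive definite fixed point of $F$, and the associated portfolio is
\[
\hST(\rho)=\frac{\CST^{-1}\one}{\one^T\CST^{-1}\one}.
\]
Existence and uniqueness are studied in \cite{pascal}. For the centered data and the range of $\rho$ below, they will follow from our proof, almost surely for all large $n$.

\subsection{Deterministic equivalent of the realized risk}
\begin{assumption}\label{ass}\hfill
\begin{enumerate}[a.]
\item $N,n\to\infty$ with $c_N\to c\in(0,\infty)$.
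\item $E[\tau_1]<\infty$ and $E[1/\tau_1]<\infty$.
\item $\sup_N\|\bC_N\|<\infty$, and the empirical eigenvalue distribution of $\bC_N$ has a weak limit $\nu$ that is not the point mass at zero.
\end{enumerate}
\end{assumption}

Fix $\varepsilon\in(0,\min\{1,c^{-1}\})$ and let $\Reps=[\varepsilon+\max\{0,1-c^{-1}\},1]$. For $\rho\in\Reps$, define $\gamma=\gamma(\rho)>0$, $\beta$ and $\bT$ by
\begin{equation}\label{eq:gamma}
1=\int\frac{\lambda\,\nu(d\lambda)}{\gamma\rho+(1-\rho)\lambda},\qquad
\beta=\int\frac{c\gamma^2\lambda^2\,\nu(d\lambda)}{(\gamma\rho+(1-\rho)\lambda)^2},\qquad
\bT=\Big(\frac{1-\rho}{\gamma}\bC_N+\rho\bI\Big)^{-1}.
\end{equation}
The statements here, like those of \cite{YCM}, presuppose that $\gamma$ exists on $\Reps$. This is the case exactly when $\nu(\{0\})<\min\Reps$. Note that $\gamma(1)=\kappa$, where $\kappa=\int\lambda\,\nu(d\lambda)>0$.

\begin{theorem}[{\cite[Theorem 1]{YCM}}]\label{thm:1}
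Under Assumption~\ref{ass},
\[
\sup_{\rho\in\Reps}N\left|\sigma^2\big(\hST(\rho)\big)-\bar\sigma^2(\rho)\right|\as0,
\qquad\text{where}\quad
\bar\sigma^2(\rho)=\frac{\gamma^2}{\gamma^2-\beta(1-\rho)^2}\,
\frac{\one^T\bT\bC_N\bT\one}{(\one^T\bT\one)^2}.
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:thm1}.

\begin{remark}
The risk statements in \cite{YCM} are printed without the factor $N$. The risks are themselves of order $1/N$, so the rescaled form is the informative one, and it is the form that the proofs in \cite{YCM} address. It implies the printed form.
\end{remark}

\begin{remark}
In place of $E[1/\tau_1]<\infty$, \cite{YCM} assumes $\tau_1\ge\xi>0$ and suggests in a footnote that this might be relaxed. Assumption~\ref{ass}-b is weaker. It covers the law $\tau_1=3/\chi_3^2$ used in the simulations of that paper, which is not bounded away from zero.
\end{remark}

\subsection{Consistent estimation of the scaled risk}
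Define the statistics
\begin{equation}\label{eq:est}
\hat\gamma_{\rm sc}=\frac{1}{1-(1-\rho)c_N}\,\frac1n\sum_{t=1}^n\frac{\tilde{\bx}_t^T\CST^{-1}\tilde{\bx}_t}{\|\tilde{\bx}_t\|^2},
\qquad
\hat\sigma^2_{\rm sc}(\rho)=\frac{\hat\gamma_{\rm sc}}{1-(1-\rho)c_N}\,\hST^T\,\Phi(\CST)\,\hST .
\end{equation}
For $\rho<1$ we have $\Phi(\CST)=(\CST-\rho\bI)/(1-\rho)$, so $\hat\sigma^2_{\rm sc}$ is the estimator of \cite{YCM}. At $\rho=1$, where the original formula reads $0/0$, (\ref{eq:est}) is its continuous extension.

\begin{lemma}[{\cite[Lemma 1]{YCM}}]\label{lem:gamma}
Under Assumption~\ref{ass}, $\sup_{\rho\in\Reps}|\hat\gamma_{\rm sc}-\gamma/\kappa|\as0$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:lem1}.

\begin{theorem}[{\cite[Theorem 2]{YCM}}]\label{thm:2}
Under Assumption~\ref{ass},
\[
\sup_{\rho\in\Reps}N\left|\hat\sigma^2_{\rm sc}(\rho)-\frac1\kappa\sigma^2\big(\hST(\rho)\big)\right|\as0 .
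\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:thm2}.

Hence $\rho$ can be chosen from the data with no asymptotic loss.

\begin{cor}[{\cite[Corollary 1]{YCM}}]\label{cor}
Let $\rho^o$ minimize $\hat\sigma^2_{\rm sc}(\rho)$ and let $\rho^*$ minimize $\sigma^2(\hST(\rho))$, both over $\Reps$. Under Assumption~\ref{ass},
\[
N\left|\sigma^2\big(\hST(\rho^o)\big)-\sigma^2\big(\hST(\rho^*)\big)\right|\as0 .
\]
\end{cor}
\emph{Proof:} See Appendix~\ref{app:cor}.

\section{Comparison with existing proofs}
Numerical experiments can be found in \cite{YCM}. Here we record which parts of the original argument are no longer needed.
\begin{enumerate}
\item \emph{The implicit equation.} Lemma~2 of \cite{YCM} passes to leave-one-out weights and argues by contradiction along sequences $\rho_n$, with a separate case for the limit $1$ and with limits imported from \cite{CM}. Our Lemma~\ref{lem:stab} replaces this by a deterministic argument of a few lines. It works on the matrix equation directly, so the stability analysis of the $n$ weight equations in \cite{ZCS,GLN} is not needed either.
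\item \emph{The sample mean.} Appendix~F of \cite{YCM} expands the centering error into many terms and bounds their high moments. Some of them contain a centered resolvent that depends on the vector it is paired with. In our Lemma~\ref{lem:center} the centered resolvent enters only through its norm.
\item \emph{The risk.} Lemmas~3--6 of \cite{YCM} compare families of resolvents with an auxiliary parameter and quote their limits from \cite{RMP}. The limits are then differentiated by complex analysis. Our Appendix~\ref{app:prop} derives the required limits by three substitutions into one identity.
\end{enumerate}
Beyond the strong law of large numbers and the Borel--Cantelli lemma, the probabilistic inputs are the three textbook Gaussian facts listed in Appendix~\ref{app:prelim}.

\section{Conclusions}
The risk formulas of Yang, Couillet and McKay follow from the monotonicity of the ST map, the sign symmetry of the data and one integration by parts. The last step uses the elliptical model, so we make no claim for the wider classes of distributions in \cite{RKN,LC}. Lemma~\ref{lem:stab} involves no distributional assumption. To apply it to another model or another location estimator, one only has to evaluate $n$ quadratic forms of an explicit resolvent.

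\appendices
\section{Preliminary results}\label{app:prelim}
We begin with the deterministic step.

\begin{lemma}\label{lem:stab}
Let the $\tilde{\bx}_t$ in (\ref{eq:F}) be any nonzero vectors. Suppose that $\bM$ is positive definite and that $\delta=\|F(\bM)-\bM\|<\rho$. Then $F$ has exactly one positive definite fixed point $\CST$, and
\begin{equation}\label{eq:stab}
(1-\delta/\rho)\,\bM^{-1}\preccurlyeq\CST^{-1}\preccurlyeq(1+\delta/\rho)\,\bM^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
The map $F$ preserves the order $\preccurlyeq$. For $s>0$ we have $\Phi(s\bM)=s\Phi(\bM)$, so $F(s\bM)-s\bM=s(F(\bM)-\bM)+(1-s)\rho\bI$. Hence
\begin{equation}\label{eq:barrier}
\big(\rho-s(\rho+\delta)\big)\bI\preccurlyeq F(s\bM)-s\bM\preccurlyeq\big(\rho-s(\rho-\delta)\big)\bI .
\end{equation}
Put $s_\pm=\rho/(\rho\mp\delta)$. By (\ref{eq:barrier}), the iterates of $F$ started at $s_-\bM$ increase and stay below $s_+\bM$, so they converge to a fixed point.

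Let $\CST$ be any positive definite fixed point, and let $s$ be the least number with $\CST\preccurlyeq s\bM$. Then $\CST=F(\CST)\preccurlyeq F(s\bM)$, so
\[
\CST-s\bM\preccurlyeq\big(\rho-s(\rho-\delta)\big)\bI .
\]
The left side is singular by minimality of $s$, which forces $s\le s_+$. In the same way, the greatest $s$ with $s\bM\preccurlyeq\CST$ is at least $s_-$. Thus $s_-\bM\preccurlyeq\CST\preccurlyeq s_+\bM$, which is (\ref{eq:stab}). Taking for $\bM$ a fixed point, so that $\delta=0$, gives uniqueness.
\end{proof}

\emph{Conventions.} From now on Assumption~\ref{ass} holds and $\bC=\bC_N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to norms, are uniform in $\rho\in\Reps$ and $t\le n$, and hold almost surely when the quantity is random. Put
\[
\theta=1-(1-\rho)c\in[c\varepsilon,1],\qquad k=\frac{1-\rho}{\gamma\theta},
\qquad\text{so that}\quad \bT=(\rho\bI+k\theta\bC)^{-1}.
\]
The first integral in (\ref{eq:gamma}) is continuous in $(\gamma,\rho)$ and strictly decreasing in $\gamma$. Therefore $\gamma$ and $k$ are continuous on the compact set $\Reps$, and $\gamma$, $1/\gamma$ and $k$ are bounded. From (\ref{eq:gamma}) we get
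\begin{equation}\label{eq:scalars}
\tfrac1n\tr[\bC\bT]=c\gamma+o(1),\qquad
\tfrac1n\tr[(\bC\bT)^2]=\beta+o(1),\qquad
1+kc\gamma=\frac1\theta,\qquad
1-k^2\theta^2\beta\ge\theta .
\end{equation}
The two limits are uniform because their integrands are jointly continuous in $(\rho,\lambda)$ on a compact set. For the inequality, $k^2\theta^2\beta$ is $c$ times the integral of the square of $(1-\rho)\lambda/(\gamma\rho+(1-\rho)\lambda)\in[0,1]$, so it is at most $c(1-\rho)$.

\emph{Gaussian facts.} In the following, functions are $C^1$ and have polynomial growth together with their derivatives.
\begin{itemize}
\item[(G1)] Integration by parts: if $\bw\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $f:\mathbb R^N\to\mathbb R^N$ has Jacobian matrix $f'$, then $E[\bw^Tf(\bw)]=E\tr[\boldsymbol\Sigma f'(\bw)]$.
\item[(G2)] Poincar\'e inequality in $L^6$ \cite[Theorem 2.2]{pisier}: if $\bg$ is a standard Gaussian vector of any dimension and $f$ is real-valued, then $E|f(\bg)-Ef(\bg)|^6\le K\,E\|\nabla f(\bg)\|^6$, with $K$ an absolute constant.
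\item[(G3)] Norm bound \cite[Theorem II.13]{DS}: an $N\times n$ matrix $\bG$ with independent standard Gaussian entries satisfies $\Pr(\|\bG\|>\sqrt N+\sqrt n+s)\le e^{-s^2/2}$ for $s>0$.
\end{itemize}

Enlarge the probability space by variables $r_t>0$, independent of each other and of the data, with $Nr_t^2\sim\chi_N^2$. Then $\bG=[r_1\by_1,\dots,r_n\by_n]$ has independent standard Gaussian entries. Since $E|r_t^2-1|^6=O(n^{-3})$, a union bound and the Borel--Cantelli lemma give $r_t=1+o(1)$. Define
\[
\bW=[\bw_1,\dots,\bw_n]=\frac{\bC^{1/2}\bG}{\sqrt n},\qquad \bS=\bW\bW^T,\qquad
\bQ=(\rho\bI+k\bS)^{-1},\qquad \bu=\frac{\one}{\sqrt N},\qquad \bv=\bQ\bu .
\]
We have $\|\bQ\|\le1/\varepsilon$. By (G3), $\|\bW\|=O(1)$, and each moment of $\|\bW\|$ is bounded.

\begin{lemma}\label{lem:conc}
Let $\boldsymbol\Pi$ be a product of a fixed number of factors, each equal to $\bW$, $\bW^T$, $\bQ$ or a deterministic matrix of norm $O(1)$. Let $f$ be $\frac1n\tr\boldsymbol\Pi$, or $\bd_1^T\boldsymbol\Pi\bd_2$ with deterministic vectors of norm $O(1)$. Then $E|f-Ef|^6=O(n^{-3})$. If $f_1,\dots,f_n$ are of this form, with common bounds, and depend on $\rho$ only through $\bQ$, then $f_t=Ef_t+o(1)$.
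\end{lemma}
\begin{proof}
We have $d\bQ=-k\bQ(d\bW\,\bW^T+\bW\,d\bW^T)\bQ$ and $\|d\bW\|\le\|\bC\|^{1/2}n^{-1/2}\|d\bG\|_F$. By the product rule, $\|\nabla_{\bG}f\|_F\le n^{-1/2}P(\|\bW\|)$ for a fixed polynomial $P$. Now (G2) gives the moment bound.

Markov's inequality, a union bound and the Borel--Cantelli lemma then give $\max_t|f_t-Ef_t|\to0$ almost surely at every rational $\rho\in\Reps$. After enlarging $P$, the resolvent identity gives
\[
|f_t(\rho)-f_t(\rho')|\le P(\|\bW\|)\big(|\rho-\rho'|+|k(\rho)-k(\rho')|\big).
\]
So the functions $f_t-Ef_t$ are almost surely equicontinuous on $\Reps$, and the convergence is uniform.
\end{proof}

The limits needed in the Gaussian model are as follows.

\begin{prop}\label{prop:gauss}
We have
\begin{align}
\bw_t^T\bQ\bw_t&=c\gamma\theta+o(1),\label{eq:lev}\\
\bu^T\bv&=\bu^T\bT\bu+o(1),\label{eq:den}\\
\bv^T\bS\bv&=\theta^2\,\bv^T\bC\bv+o(1),\label{eq:gcv}\\
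(1-k^2\theta^2\beta)\,\bv^T\bC\bv&=\bu^T\bT\bC\bT\bu+o(1).\label{eq:num}
\end{align}
\end{prop}
\emph{Proof:} See Appendix~\ref{app:prop}.

To return to the centered data, put
\[
\tilde{\bw}_t=\frac{\tilde{\bx}_t}{\sqrt{n\tau_t}},\qquad
\tilde{\bS}=\sum_{t=1}^n\tilde{\bw}_t\tilde{\bw}_t^T,\qquad
\tilde{\bQ}=(\rho\bI+k\tilde{\bS})^{-1}.
\]

\begin{lemma}\label{lem:center}
We have $\tilde{\bS}=O(1)$ and
\[
\tilde{\bS}\bv=\bS\bv+o(1),\qquad
\tilde{\bQ}\bu=\bv+o(1),\qquad
\tilde{\bw}_t^T\tilde{\bQ}\tilde{\bw}_t=\bw_t^T\bQ\bw_t+o(1).
\]
\end{lemma}
\begin{proof}
Let $\ba,\bb\in\mathbb R^n$ have entries $a_t=1/\sqrt{n\tau_t}$ and $b_t=\sqrt{\tau_t/n}$. By the strong law, the averages of $\tau_t$ and of $1/\tau_t$ converge. Hence $\|\ba\|,\|\bb\|=O(1)$. The same convergence gives $(\tau_n+1/\tau_n)/n\to0$, and therefore $\max_{t\le n}(a_t+b_t)\to0$. We condition on a sequence $(\tau_t)$ with these properties. This makes $\ba$ and $\bb$ deterministic and leaves the law of $\bW$ unchanged.

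With $\bD={\rm diag}(1/r_t)=\bI+o(1)$, the definition of $\tilde{\bx}_t$ reads $[\tilde{\bw}_1,\dots,\tilde{\bw}_n]=\bW\bD(\bI-\bb\ba^T)$. Thus $\tilde{\bS}=O(1)$, $\tilde{\bw}_t=\bw_t/r_t-a_t\bW\bD\bb=\bw_t+o(1)$, and
\begin{equation}\label{eq:ranktwo}
\tilde{\bS}-\bS=\bW\big(\|\ba\|^2\bb\bb^T-\ba\bb^T-\bb\ba^T\big)\bW^T+o(1).
\end{equation}

Changing the sign of one column of $\bW$ preserves both $\bQ$ and the law of $\bW$. So $E[\bw_i^T\bQ\bu]=0$ for all $i$, and $E[\bw_i^T\bQ\bw_t]=0$ for $i\ne t$. It follows that
\[
E[\ba^T\bW^T\bQ\bu]=0,\qquad E[\ba^T\bW^T\bQ\bw_t]=a_t\,E[\bw_t^T\bQ\bw_t]=o(1),
\]
and likewise for $\bb$. Since $\bw_t$ is $\bW$ times a coordinate vector, Lemma~\ref{lem:conc} shows that $\ba^T\bW^T\bQ\bp$ and $\bb^T\bW^T\bQ\bp$ are $o(1)$, uniformly over $\bp\in\{\bu,\bw_1,\dots,\bw_n\}$. For these $\bp$, (\ref{eq:ranktwo}) and $\|\tilde{\bQ}\|\le1/\varepsilon$ give
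\[
(\tilde{\bS}-\bS)\bQ\bp=o(1),\qquad
\tilde{\bQ}\bp-\bQ\bp=-k\tilde{\bQ}(\tilde{\bS}-\bS)\bQ\bp=o(1).
\]
The case $\bp=\bu$ gives the first two relations. The case $\bp=\bw_t$, with $\tilde{\bw}_t=\bw_t+o(1)$, gives the third.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{app:thm1}
We test the candidate $\bM=\tilde{\bQ}^{-1}=\rho\bI+k\tilde{\bS}$. By Lemma~\ref{lem:center} and (\ref{eq:lev}), $\tilde{\bw}_t^T\bM^{-1}\tilde{\bw}_t=c\gamma\theta+o(1)$. This limit is bounded away from zero, so in particular all $\tilde{\bx}_t$ are nonzero for large $n$. Rescaling the $\tilde{\bx}_t$ does not change $\Phi$, and $\tilde{\bS}=O(1)$. Hence
\begin{equation}\label{eq:Phi}
\Phi(\bM)=\sum_{t=1}^n\frac{c_N}{\tilde{\bw}_t^T\bM^{-1}\tilde{\bw}_t}\,\tilde{\bw}_t\tilde{\bw}_t^T=\frac{\tilde{\bS}}{\gamma\theta}+o(1).
\end{equation}
By the definition of $k$, it follows that $F(\bM)=\bM+o(1)$. As $\rho\ge\varepsilon$, Lemma~\ref{lem:stab} applies for large $n$ to all $\rho\in\Reps$ at once. So $\CST$ exists, is unique, and satisfies $\CST^{-1}=\tilde{\bQ}+o(1)$. With Lemma~\ref{lem:center}, this yields
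\begin{equation}\label{eq:transfer}
\CST^{-1}\bu=\bv+o(1),\qquad \tilde{\bw}_t^T\CST^{-1}\tilde{\bw}_t=c\gamma\theta+o(1).
\end{equation}

By (\ref{eq:den}) and $\bu^T\bT\bu\ge(1+k\|\bC\|)^{-1}$, the number $\bu^T\bv$ stays away from zero. Therefore
\begin{equation}\label{eq:portfolio}
\sqrt N\,\hST=\frac{\bv}{\bu^T\bv}+o(1),\qquad
N\sigma^2(\hST)=\frac{\bv^T\bC\bv}{(\bu^T\bv)^2}+o(1).
\end{equation}
Insert (\ref{eq:den}) and (\ref{eq:num}), dividing by $1-k^2\theta^2\beta\ge c\varepsilon$. Since $k\theta=(1-\rho)/\gamma$,
\[
N\sigma^2(\hST)=\frac{1}{1-k^2\theta^2\beta}\,\frac{\bu^T\bT\bC\bT\bu}{(\bu^T\bT\bu)^2}+o(1)=N\bar\sigma^2(\rho)+o(1).\tag*{$\blacksquare$}
\]

\section{Proof of Lemma \ref{lem:gamma}}\label{app:lem1}
At $\rho=1$ we have $\CST=\bI$, $\theta=1$ and $\gamma=\kappa$, so (\ref{eq:transfer}) gives $\|\tilde{\bw}_t\|^2=c\kappa+o(1)$. For general $\rho$, (\ref{eq:transfer}) then shows that each summand in the definition of $\hat\gamma_{\rm sc}$ equals $\gamma\theta/\kappa+o(1)$. It remains to divide by $1-(1-\rho)c_N=\theta+o(1)$. \hfill$\blacksquare$

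\section{Proof of Theorem \ref{thm:2}}\label{app:thm2}
By (\ref{eq:transfer}), the computation (\ref{eq:Phi}) also holds with $\CST$ in place of $\bM$. By Lemma~\ref{lem:center} and (\ref{eq:gcv}), $\bv^T\tilde{\bS}\bv=\theta^2\bv^T\bC\bv+o(1)$. Using Lemma~\ref{lem:gamma} and (\ref{eq:portfolio}) in (\ref{eq:est}), we obtain
\[
N\hat\sigma^2_{\rm sc}(\rho)
=\frac{\gamma}{\kappa\theta}\cdot\frac{1}{\gamma\theta}\cdot\frac{\bv^T\tilde{\bS}\bv}{(\bu^T\bv)^2}+o(1)
=\frac1\kappa\,\frac{\bv^T\bC\bv}{(\bu^T\bv)^2}+o(1)
=\frac N\kappa\,\sigma^2(\hST)+o(1).\tag*{$\blacksquare$}
\]

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Lemma~\ref{lem:stab}, applied with $\bM=\CST(\rho')$ and $\rho\to\rho'$, shows that $\CST$ is continuous in $\rho$. So both minimizers exist for large $n$. Since $\hat\sigma^2_{\rm sc}(\rho^o)\le\hat\sigma^2_{\rm sc}(\rho^*)$, the nonnegative number $N\sigma^2(\hST(\rho^o))-N\sigma^2(\hST(\rho^*))$ is at most $2\kappa$ times the supremum in Theorem~\ref{thm:2}. \hfill$\blacksquare$

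\section{Proof of Proposition \ref{prop:gauss}}\label{app:prop}
By Lemma~\ref{lem:conc}, it suffices to prove (\ref{eq:lev})--(\ref{eq:num}) in expectation. In this appendix $\bu$ may be any deterministic unit vector, and the errors are uniform in $\bu$.

\subsection{One integration by parts}
Let $\bpsi=\bd+\bB\bv$, with $\bd$ and $\bB$ deterministic of norm $O(1)$. The Jacobian matrix of $\bv=\bQ\bu$ with respect to $\bw_t$ is
\[
\bJ_t=-k\big((\bw_t^T\bv)\,\bQ+\bQ\bw_t\bv^T\big).
\]
Apply (G1) to $\bw_t\sim\mathcal N(\mathbf 0,\bC/n)$ and $f=(\bw_t^T\bv)\bpsi$, with the other columns fixed. This gives
\[
E[\bpsi^T\bw_t\bw_t^T\bv]=\frac1nE\Big[\bpsi^T\bC(\bv+\bJ_t^T\bw_t)+(\bw_t^T\bv)\tr[\bC\bB\bJ_t]\Big].
\]
Substituting $\bJ_t$ and summing over $t$, we find
\[
E[\bpsi^T\bS\bv]
=E\Big[\Big(1-\frac kn\tr[\bS\bQ]\Big)\bpsi^T\bC\bv-\frac kn\tr[\bC\bB\bQ]\,\bv^T\bS\bv\Big]
-\frac1nE\Big[(\bpsi^T\bC+\bv^T\bC\bB)\,k\bQ\bS\bv\Big].
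\]
The symmetric matrix $k\bQ\bS$ has eigenvalues in $[0,1)$, so the last term is $O(1/n)$. By Lemma~\ref{lem:conc} and the Cauchy--Schwarz inequality, replacing the two normalized traces by their means costs $O(n^{-1/2})$. Put
\[
q=\tfrac1nE\tr[\bS\bQ]=E[\bw_t^T\bQ\bw_t],
\]
where the second equality holds because the columns are exchangeable. Note that $0\le kq\le1$, since $k\bQ\bS$ has rank at most $n$. We have shown that
\begin{equation}\label{eq:master}
E[\bpsi^T\bS\bv]=(1-kq)\,E[\bpsi^T\bC\bv]-\frac kn\tr\big[\bC\bB\,E[\bQ]\big]\,E[\bv^T\bS\bv]+O(n^{-1/2}).
\end{equation}

\subsection{Three substitutions}
\emph{1) $\bpsi=\bd$.} As the unit vectors $\bd$ and $\bu$ are arbitrary, (\ref{eq:master}) says that $E[\bS\bQ]=(1-kq)\,\bC\,E[\bQ]+o(1)$ in operator norm. Combined with $\rho\bQ+k\bS\bQ=\bI$, this gives
\begin{equation}\label{eq:EQ}
E[\bQ]=\big(\rho\bI+k(1-kq)\bC\big)^{-1}+o(1).
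\end{equation}
Taking the normalized trace of $E[\bS\bQ]$, we get
\[
q=\varphi(1-kq)+o(1),\qquad\text{where}\quad\varphi(s)=\tfrac1n\tr\big[s\bC(\rho\bI+ks\bC)^{-1}\big].
\]
By (\ref{eq:scalars}), the number $q_0=c\gamma\theta$ satisfies $1-kq_0=\theta$ and $q_0=\varphi(1-kq_0)+o(1)$. Subtracting,
\[
(q-q_0)+\big(\varphi(1-kq_0)-\varphi(1-kq)\big)=o(1).
\]
Since $\varphi$ is increasing on $[0,\infty)$, the two terms on the left cannot have opposite signs. So $q=q_0+o(1)$, which is (\ref{eq:lev}). Then $1-kq=\theta+o(1)$, and (\ref{eq:EQ}) becomes $E[\bQ]=\bT+o(1)$, which gives (\ref{eq:den}).

\emph{2) $\bpsi=\bv$.} By (\ref{eq:scalars}), identity (\ref{eq:master}) now reads
\[
(1+kc\gamma)\,E[\bv^T\bS\bv]=\theta\,E[\bv^T\bC\bv]+o(1).
\]
Since $1+kc\gamma=1/\theta$, this is (\ref{eq:gcv}).

\emph{3) $\bpsi=k\bT\bC\bv$.} By (\ref{eq:master}), (\ref{eq:scalars}) and the previous step,
\[
E\big[\bv^T\bC\bT(k\bS-k\theta\bC)\bv\big]=-k^2\beta\,E[\bv^T\bS\bv]+o(1)=-k^2\theta^2\beta\,E[\bv^T\bC\bv]+o(1).
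\]
But $(k\bS-k\theta\bC)\bv=(\bQ^{-1}-\bT^{-1})\bv=\bu-\bT^{-1}\bv$, and $E[\bv]=\bT\bu+o(1)$. So the left side equals $\bu^T\bT\bC\bT\bu-E[\bv^T\bC\bv]+o(1)$. This proves (\ref{eq:num}). \hfill$\blacksquare$

\end{document}
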